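# Limits of Twisted Block Particle Filters: A Sharp Trade-off Between Tilted Children and Look-Ahead in a Uniformly Mixing Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The twisted block particle filter tilts one resampled child per block and corrects its normalizer estimate exactly. We determine how much any such change of resampling law can achieve in one explicit, uniformly mixing state-space model. Take $N$ particles and $T$ observations with $\log N\ll T\ll N$, so that the bootstrap filter has vanishing relative variance. The block filter instead has relative second moment $(73/72)^{T+o(T)}$. For data drawn from the model, the best twist that alters $m$ children per block on average and looks $\ell$ steps ahead lowers the growth rate by $\Theta(\epsilon\min\{\epsilon,m/\sqrt N\})+o(1)$, where $\epsilon=\min\{1,4^\ell/\sqrt N\}$. One child therefore gains nothing at this scale, whatever the guide. A nonvanishing gain is possible exactly when $m=\Omega(\sqrt N)$ and $\ell\ge\frac12\log_4N-O(1)$. In the same regime, every exactly corrected twist that leaves propagation unchanged falls short of its own mean by an exponential factor with high probability.

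## 1 Introduction

Particle filters (PFs) estimate the likelihood of a state-space model without bias. When transition densities and likelihoods are bounded above and away from zero, the relative variance is $O(T/N)$ once the particle count $N$ exceeds a constant multiple of the horizon $T$ (Cérou et al., 2011). The constant can be exponential in the dimension. Block particle filters (BPFs) address this by resampling blocks of coordinates separately (Rebeschini and van Handel, 2015).

A second technique is *twisting*, which simulates the particle system under another law and applies an importance correction. For the ordinary PF, one tilted particle per step is enough. With the ideal guide, the variance growth rate is zero (Whiteley and Lee, 2014), and the finite-horizon estimate is exact (Ala-Luhtala et al., 2016).

The twisted block particle filter (TBPF) of Ning (2026) joins the two techniques. It tilts one child per block at resampling and keeps the propagation kernel. Ning proves that the BPF normalizer expectation is preserved, establishes consistency at a fixed horizon, and gives a criterion for a guide to reduce variance at a single step. The experiments use one or five steps of look-ahead. These results leave a question open: *over a long horizon, how much variance can a resampling twist remove, and how many children and how much look-ahead does it need?*

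We answer this question, up to constant factors in the growth rate, for a model that satisfies both the classical mixing conditions and the model assumptions of Ning's consistency theorem. All of the following statements concern that model.

- **A sharp trade-off.** For $\log N\ll T\ll N$ and data drawn from the model, we prove matching upper and lower bounds on the reduction in growth rate available from $m$ children and look-ahead $\ell$. The impossibility bound allows adaptive, randomized and unbounded guides.

- **A limit on all resampling twists.** If $N\to\infty$ and $\log N=o(T)$, every such estimator, divided by its mean, tends to zero in probability. This holds for all data, any number of children and any look-ahead. Hence mixing alone cannot extend fixed-horizon consistency, in relative error, beyond horizons of order $\log N$.

- **No gain in log variance.** For $(\log N)^2\ll T\ll N$, the BPF log-normalizer variance is of order $T$. With guides of bounded range, the TBPF/BPF ratio of these variances is at least $1-o(1)$.

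## 2 Model and Resampling Twists

### 2.1 A uniformly mixing model

Let $\mathbb T$ be the unit circle in $\mathbb C$, with uniform law $\lambda$. For $|z|<1/2$, let $q_z$ be the law with density $1+2\operatorname{Re}(\bar zx)$ relative to $\lambda$. Then $\int x\,q_z(dx)=z$ and $\int x^2q_z(dx)=0$. Define
$$
F(z)=27z^4\left\{\tfrac98(1-|z|^2)\right\}^{16}=\sum_{j=0}^{16}F_j\,z^{4+j}\bar z^{\,j}.
$$
On the unit disc, $|F|$ has maximum $1/3$, attained at $|z|=1/3$. On that circle, $F$ multiplies angles by four.

For $k\ge36$, define $A(x^1,\dots,x^k)$ by replacing each monomial $z^{4+j}\bar z^j$ with the average of
$$
x^{v_1}\cdots x^{v_{4+j}}\,\overline{x^{v_{5+j}}}\cdots\overline{x^{v_{4+2j}}}
$$
over tuples of distinct indices. The function $A$ is symmetric and real-affine in each coordinate, and
$$
A(z,\dots,z)=F(z),\qquad A(\omega x)=\omega^4A(x)\quad(\omega\in\mathbb T).\tag{1}
$$
At most a fraction $\binom{36}2/k$ of all tuples contain a repeated index. Hence, on $\mathbb T^k$,
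$$
\Big|A(x)-F\Big(k^{-1}\sum_vx^v\Big)\Big|\le\frac{1260}k\sum_j|F_j|.
$$
Fix $k$ so that the right side is at most $1/15$; $k=10^{12}$ will do. Then $|A|\le2/5$ on $\mathbb T^k$.

The model has $d=k+1$ sites $0,\dots,k$, each with state space $\mathbb T$. Initially the sites are independent with law $q_{1/3}$. Given the current state $x$, the next coordinates are independent with common law $q_{A(x)}$, where $A(x)=A(x^1,\dots,x^k)$. Only site $0$ is observed, and $y_t\in\mathbb T$ has density
$$
g_t(x)=1+\tfrac12\operatorname{Re}(\bar y_tx^0)
$$
relative to $\lambda$. The model is time-homogeneous. Its local transition densities are smooth and lie in $[1/5,9/5]$, and its likelihood lies in $[1/2,3/2]$. Throughout, $c$ and $C$ denote positive constants that depend only on this model.

### 2.2 Baseline block filter

Each site is a block. Draw $X_0^1,\dots,X_0^N$ independently from the initial law. At time $t$, propagate the rows of $X_{t-1}$ independently to form the pool $Z_t$. Let $\nu_t^v$ be the weighted empirical law of the pool at site $v$. Its weights are proportional to $g_t$ for $v=0$ and are uniform otherwise. Draw $N$ independent children from each $\nu_t^v$, independently across sites, and concatenate them to form $X_t$. The normalizer estimate is
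$$
W=\prod_{t=1}^Ta_t,\qquad a_t=1+\tfrac12\operatorname{Re}(\bar y_tw_t^0),\qquad w_t^v=\frac1N\sum_iZ_t^{i,v}.
$$
Write $\mathbb P_B$ and $\mathbb E_B$ for this law and its expectation, with $y=y_{1:T}$ fixed. Let $\mathcal F_t$ be the information through resampling at time $t$, and $\mathcal G_t$ the information just before that resampling.

Appendix B shows that, for all $N$, $T$ and $y$,
$$
(Nd)^{-1/2}\le\mathbb E_BW\le(Nd)^{1/2}.\tag{2}
$$
When $N=1$, $\mathbb E_BW$ is the exact likelihood. Thus the expectation preserved by TBPF is within a factor $d\sqrt N$ of the exact likelihood at every horizon. Also, the data have density at most $\sqrt d$ relative to $\lambda^{\otimes T}$.

### 2.3 Several distinguished children per block

A *resampling twist* specifies, measurably in $y$, a law $Q$ for the particle arrays and any auxiliary variables, together with a correction $D\ge0$. We impose two requirements.

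1. The initial array, and each pool given $\mathcal F_{t-1}$, have their BPF laws.
2. For every nonnegative function $\Phi$ of the arrays, $\mathbb E_Q[D\Phi]=\mathbb E_B\Phi$.

The estimate is $\widehat Z=DW$. Resampling may depend on the whole history and may couple different blocks.

A twist *uses $m$ children* if each resampling step can be realized by drawing an ordinary BPF array and then overwriting entries, subject to one constraint. Given $\mathcal G_t$ and the ordinary array, the expected number of overwritten entries in each block is at most $m$.

A twist *has look-ahead* $\ell\in\{0,1,\dots,\infty\}$ if the law of the arrays through $X_t$ depends on the data only through $y_{1:t+\ell}$.

TBPF with any admissible guides is a resampling twist that uses one child (Ning, 2026, Theorem 1 and Lemma C.1).

## 3 Variance Growth and the Limits of Guidance

Define the normalized estimate and its growth rate by
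$$
\mathcal R=\frac{\widehat Z}{\mathbb E_BW},\qquad\Upsilon=\frac1T\log\mathbb E_Q\mathcal R^2.
$$
The parameters $T,m,\ell$ may depend on $N$. Set
$$
\Upsilon_*=\log\frac{73}{72},\qquad\mu_N=\frac m{\sqrt N},\qquad\epsilon_N=\min\Big\{1,\frac{4^\ell}{\sqrt N}\Big\},\qquad\Gamma_N=\epsilon_N\min\{\epsilon_N,\mu_N\}.
$$

**Theorem 1 (Sharp trade-off).** *In the model of Section 2.1, let $N\to\infty$ with $T/\log N\to\infty$.*

*(a) For BPF, $\Upsilon\to\Upsilon_*$ uniformly in $y$.*

*(b) For any twists that use $m$ children,*
$$
\Upsilon\ge\Upsilon_*-C\mu_N-o(1)\quad\text{uniformly in }y.\tag{3}
$$
*If they also have look-ahead $\ell$, and $y$ is drawn from the model, then*
$$
\Upsilon\ge\Upsilon_*-C\Gamma_N-o_{\mathbb P}(1).\tag{4}
$$

*(c) If also $T=o(N)$, there are twists that use $m$ children, have look-ahead $\ell$, and satisfy*
$$
\Upsilon\le\Upsilon_*-c\,\Gamma_N+o(1)\quad\text{uniformly in }y.
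$$
*Their distinguished children are drawn with guides valued in $[1/2,3/2]$.*

The proofs appear in Appendices C and D. For comparison, the bootstrap PF has relative variance $O(T/N)\to0$ in the regime of part (c).

Part (b) places no upper limit on $T$. Consequently, if $T\to\infty$ first, the growth rate of TBPF is at least $\Upsilon_*-o(1)$ as $N\to\infty$, for every choice of guides. The corresponding rate for the ordinary PF is $O(1/N)$, and it is zero under the ideal twist (Whiteley and Lee, 2014).

The two scales have a simple explanation. The particle cloud has a mean direction whose angle is multiplied by four at each step, up to noise of size $N^{-1/2}$. This noise reaches size one after $\frac12\log_4N$ steps, so a guide must know the observation at that later time. Replacing $m$ children moves the angle by order $m/N$, which matches the noise when $m$ is of order $\sqrt N$.

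**Can a stronger twist remove the growth?** It cannot, because propagation supplies noise of the same size. To display the dependence on dimension, take $J$ independent copies of the model. This gives $Jd$ sites with neighborhoods of fixed size. Now $W$ is the product of the $J$ estimates, and a twist may couple the copies.

**Theorem 2 (Collapse under every resampling twist).** *For $J\ge1$ copies of the model, $N\ge2$ and $T\ge1$, put $\Delta=J\{c\min(T,N)-3\log N\}$. For all data and every resampling twist,*
$$
\mathbb E_Q\sqrt{\mathcal R}\le e^{-\Delta/2}.\tag{5}
$$
*Consequently,*
$$
\mathbb E_Q\mathcal R^2\ge e^{\Delta},\qquad\mathbb E_Q\log\mathcal R\le-\Delta,\qquad Q(\mathcal R\ge e^{-\Delta/2})\le e^{-\Delta/4}.
$$
*Conversely, BPF satisfies $\mathbb E_B\mathcal R^2\le(1+C^T/N)^J$.*

The proof appears in Appendix D. Our last result concerns log-normalizer variance, the metric used in Ning's experiments.

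**Proposition 3 (Log variance).** *For one copy of the model, let $N\to\infty$ with $(\log N)^2=o(T)$ and $T=o(N)$. Run TBPF with guides whose largest-to-smallest ratio on each pool is at most a fixed $\rho<\infty$. Then, uniformly in $y$ and for large $N$,*
$$
cT\le\operatorname{Var}_B(\log W)\le CT,\qquad\frac{\operatorname{Var}_Q(\log\widehat Z)}{\operatorname{Var}_B(\log W)}\ge1-o(1).
$$

The proof appears in Appendix E.

## 4 Discussion

One distinguished particle suffices for the ordinary PF because its expected future weight is linear in the empirical measure. Blocking destroys this linearity, and Theorem 1 shows that the number of children needed can then grow like $\sqrt N$. Theorem 2 shows that long-horizon guarantees for TBPF need an assumption beyond mixing of the signal, such as stability of the block recursion.

The example is constructed for these lower bounds. Its neighborhoods are very large, most sites are unobserved, and we have not optimized the constants. It does not contradict the gains that Ning reports for linear Gaussian and stochastic-volatility rings. We do not know whether a nearest-neighbor model can show the same trade-off.

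## Guide to the appendices

Appendix A discusses earlier work. Appendix B develops a rotation identity and the one-step estimates. Appendix C proves Theorem 1(a) and (b). Appendix D proves Theorem 1(c) and Theorem 2. Appendix E proves Proposition 3.

## A Methodological context and related literature

### A.1 Twisting and localization

The closest work is Ning (2026), whose exact-preservation identity motivates our class of twists. The optimality results of Whiteley and Lee (2014) and Ala-Luhtala et al. (2016) concern unblocked filters, and their twists also alter propagation. Bezemek and Heldman (2022) obtain vanishing relative error for mean-field diffusions by controlling all particles at a fixed horizon. Golowich et al. (2026) prove a nearly logarithmic lower bound on the particle count of myopic methods, under a different sampling criterion.

Rebeschini and van Handel (2015) prove time-uniform bounds for BPF under a weak-interaction condition that depends on neighborhood size. In their Section 2.3, they raise the possibility that BPF works in only part of the regime where the model has decay of correlations. Theorem 2 exhibits such a separation for normalizer estimation.

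### A.2 Origins of the tools

Mean-field approximations of probabilistic cellular automata are known to be capable of chaos; see, for example, Bagnoli and Rechtman (2013). Steering a chaotic orbit with small perturbations, in logarithmic time, goes back to Ott et al. (1990) and Shinbrot et al. (1990). The function $A$ is a U-statistic (Hoeffding, 1948). Identity (B.1) is the classical computation for Riesz products (Zygmund, 1959, Chapter V). Our contribution is the filtering construction and the matching bounds over all resampling twists.

## B Rotations and local fluctuations

The offspring at site $0$ affect neither later pools nor $W$, so we omit them when working under $\mathbb P_B$. The law of the remaining history does not depend on $y$. Put $w_t=(w_t^1,\dots,w_t^k)$ and
$$
z_t=\frac1N\sum_iA(X_{t-1}^i),\qquad e_t=\frac{z_t}{|z_t|},\qquad\delta_t=\big||z_t|-\tfrac13\big|,\qquad r_t=\big|w_t^0-\tfrac13e_t\big|.
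$$
If $z_t=0$, set $e_t=(X_{t-1}^{1,1})^4$. Define the angular noise $\eta_t\in(-\pi\sqrt N,\pi\sqrt N]$ by
$$
e_{t+1}=e_t^4\exp(i\eta_t/\sqrt N).
$$

### B.1 An exact rotation identity

If $P_0,\dots,P_L$ are trigonometric polynomials of degree at most three, then
$$
\int\prod_jP_j(\omega^{4^j})\,\lambda(d\omega)=\prod_j\int P_j\,d\lambda.\tag{B.1}
$$
Indeed, suppose $\sum_jn_j4^j=0$ with $|n_j|\le3$. The first nonzero $n_j$ would be divisible by four, so all $n_j$ vanish.

For $\omega\in\mathbb T$, let $\tau_\omega$ multiply every entry of $Z_t$ and $X_t$ by $\omega^{4^t}$. By (1), it multiplies $w_t^v$, $z_t$ and $e_t$ by the same factor. Write $\langle\Phi\rangle=\int\Phi\circ\tau_\omega\,\lambda(d\omega)$.

Call a bounded functional $P$ a *level-$t$ factor* if $P\circ\tau_\omega$ is a trigonometric polynomial of degree at most three in $\omega^{4^t}$. Let $t_0$ be the least integer with $4^{t_0}>Nd$.

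**Lemma B.1 (Rotation averaging).** *If $\Phi$ is bounded and $\Phi\circ\tau_\omega$ depends on $\omega$ only through $\omega^{4^{t_0}}$, then $\mathbb E_B\Phi=\mathbb E_B\langle\Phi\rangle$. In particular, for level-$t$ factors $P_t$ and a rotation-invariant event $\mathcal E$,*
$$
\mathbb E_B\Big[\mathbf 1_{\mathcal E}\prod_{t=t_0}^TP_t\Big]=\mathbb E_B\Big[\mathbf 1_{\mathcal E}\prod_{t=t_0}^T\langle P_t\rangle\Big].
$$

*Proof.* Let $\mathbb E^0$ refer to BPF started from independent uniform coordinates. By (1), this law is invariant under $\tau_\omega$. Let $\Lambda(X_0)$ be the density of the actual initial array. Then
$$
\mathbb E_B\Phi=\mathbb E^0[\Lambda\Phi]=\mathbb E^0\int\Lambda(\omega X_0)\,\Phi\circ\tau_\omega\,\lambda(d\omega).
$$
The first factor in the integral is a trigonometric polynomial of degree at most $Nd$. All frequencies of the second are multiples of $4^{t_0}>Nd$. The integral therefore equals $\langle\Lambda\rangle\langle\Phi\rangle$. Replacing $\Phi$ by $\langle\Phi\rangle$ gives the same value, which proves the first claim. The second follows from (B.1). ∎

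Since $a_t\in[1/2,3/2]$ and $4^{t_0-1}\le Nd$,
$$
(Nd)^{-1/2}\le\prod_{t<t_0,\ t\le T}a_t\le(Nd)^{1/2}.\tag{B.2}
$$
Each $a_t$ is a level-$t$ factor with $\langle a_t\rangle=1$. This proves (2).

### B.2 One step of the particle system

Define $h_t(x)=\operatorname{Im}\{\bar e_t(x-w_t^1)\}$. The propagation and resampling noises at site $1$ are
$$
\xi_t^{\mathrm P}=\sqrt N\operatorname{Im}\{\bar e_t(w_t^1-z_t)\},\qquad\xi_t^{\mathrm R}=\frac1{\sqrt N}\sum_jh_t(X_t^{j,1}).
$$
Both are rotation invariant, and both are bounded in absolute value by
$$
S_t=|\xi_t^{\mathrm R}|+\sqrt N\Big(\sum_{v=0}^k|w_t^v-z_t|+|z_{t+1}-A(w_t)|\Big).
$$
We have $\mathbb E_B[w_t^v\mid\mathcal F_{t-1}]=z_t$. Since $A$ is affine in each coordinate, we also have $\mathbb E_B[z_{t+1}\mid\mathcal G_t]=A(w_t)$. Hoeffding's inequality and the Lipschitz continuity of $A$ give, from every state,
$$
\mathbb E_B[e^{cS_t^2}\mid\mathcal F_{t-1}]\le C,\qquad|z_{t+1}-F(z_t)|\le CS_t/\sqrt N.\tag{B.3}
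$$

**Confined laws.** For a set $\mathcal A$ of arrays, let $\mathcal E(\mathcal A)$ be the event that $X_0,\dots,X_T\in\mathcal A$. The law *confined to $\mathcal A$* is obtained by conditioning the initial draw, and each transition $X_{t-1}\mapsto(Z_t,X_t)$, to end in $\mathcal A$. If every conditioning event has probability at least $1-\pi$, then for $\Phi\ge0$,
$$
(1-\pi)^{T+1}\,\mathbb E^{\mathcal A}\Phi\le\mathbb E_B[\Phi\mathbf 1_{\mathcal E(\mathcal A)}]\le\mathbb E^{\mathcal A}\Phi.\tag{B.4}
$$
When $\pi\le1/2$, (B.3) also holds under the confined law.

The restriction of $F$ to $[0,1]$ has zero derivative at $1/3$. Choose $\delta_*\in(0,1/10)$ such that $|F(r)-\frac13|\le\frac12|r-\frac13|$ for real $r$ with $|r-\frac13|\le\delta_*$. Call $X_{t-1}$ *good* if $\delta_t\le\delta_*$. Write $\mathcal E'$ and $\mathbb E'$ for the corresponding event and confined expectation.

**Lemma B.2 (Angular noise).** *For large $N$, $\mathbb P_B(\mathcal E'^{\,c})\le CTe^{-cN}$. On $\mathcal E'$,*
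$$
|\eta_t|\le CS_t,\qquad\sum_{t\le T}r_t\le1+\frac C{\sqrt N}\sum_{t\le T}S_t.\tag{B.5}
$$
*For either $\xi_t=\xi_t^{\mathrm P}$ or $\xi_t=\xi_t^{\mathrm R}$,*
$$
\big|\mathbb E'[\eta_t\mid\mathcal F_{t-1}]\big|\le C/\sqrt N,\qquad\mathbb E'[\xi_t\eta_t\mid\mathcal F_{t-1}]\ge c.\tag{B.6}
$$

*Proof.* From a good array, (B.3) gives
$$
\delta_{t+1}\le\tfrac12\delta_t+CS_t/\sqrt N.\tag{B.7}
$$
The next array is therefore good with probability at least $1-Ce^{-cN}$. The same bound holds initially, because $z_1$ is an average of independent bounded variables with mean $1/3$. Summing (B.7) and using $r_t\le\delta_t+S_t/\sqrt N$ proves the second part of (B.5).

Put $\beta=z_{t+1}/F(z_t)-1$, so that $|\beta|\le CS_t/\sqrt N$. Then $|\eta_t|\le C\sqrt N|\beta|$, which proves the first part of (B.5). Also $\eta_t/\sqrt N=\operatorname{Im}\beta+O(|\beta|^2)$.

By symmetry, the real differential of $A$ in any one coordinate at $(z,\dots,z)$ is $DF(z)/k$. Moreover, $\operatorname{Im}\{DF(z)[x]/F(z)\}=4\operatorname{Im}(x/z)$. Taylor expansion yields
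$$
\eta_t=\frac{4\sqrt N}{k|z_t|}\sum_{v=1}^k\operatorname{Im}\{\bar e_t(w_t^v-z_t)\}+\sqrt N\operatorname{Im}\frac{z_{t+1}-A(w_t)}{F(z_t)}+O\Big(\frac{S_t^2}{\sqrt N}\Big).\tag{B.8}
$$

Work first under $\mathbb P_B$, given $\mathcal F_{t-1}$. The first term of (B.8) is $\mathcal G_t$-measurable, and its $k$ summands are centered and independent. The second term is centered given $\mathcal G_t$. This bounds the mean of $\eta_t$.

Because $q_z$ has zero second Fourier coefficient, the variance of $\xi_t^{\mathrm P}$ is $\frac12-\chi_t$, where
$$
\chi_t=\frac1N\sum_i\big(\operatorname{Im}\{\bar e_tA(X_{t-1}^i)\}\big)^2\le\frac4{25}.
$$
Hence the mean of $\xi_t^{\mathrm P}\eta_t$ is $4(\frac12-\chi_t)/(k|z_t|)+O(N^{-1/2})$.

The variable $\xi_t^{\mathrm R}$ is centered given $\mathcal G_t$, so it is uncorrelated with the first term of (B.8). Given $\mathcal G_t$, the rows of $X_t$ are independent and have independent coordinates. The conditional covariance of $\xi_t^{\mathrm R}$ with the second term is therefore
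$$
\int h_t(x)\operatorname{Im}\frac{A(x,w_t^2,\dots,w_t^k)-A(w_t)}{F(z_t)}\,\nu_t^1(dx)=\frac{4\,\nu_t^1(h_t^2)}{k|z_t|}+O\big(\max_v|w_t^v-z_t|\big).
$$
Since $\mathbb E_B[\nu_t^1(h_t^2)\mid\mathcal F_{t-1}]\ge\frac12-\frac1N$, the mean of $\xi_t^{\mathrm R}\eta_t$ is also at least $c$.

All these variables have bounded second moments. Conditioning on an event of probability at least $1-Ce^{-cN}$ changes their means by exponentially small amounts, which gives (B.6). ∎

Let $\chi_*=\int(\operatorname{Im}A)^2\,dq_{1/3}^{\otimes k}$. Call $X_{t-1}$ *regular* if $\delta_t\le N^{-1/4}$ and $|\chi_t-\chi_*|\le N^{-1/5}$. Write $\mathcal E''$ and $\mathbb E''$ for the corresponding event and confined expectation. The event $\mathcal E''$ is rotation invariant, and it is contained in $\mathcal E'$ for large $N$.

**Lemma B.3 (Uniform one-step limit).** *Under $\mathbb P_B$, the initial array is regular with probability $1-o(1)$. Uniformly over regular $X_{t-1}$, the next array is regular with probability $1-o(1)$, and the conditional law of $\eta_t$ converges weakly to $\mathcal N(0,\sigma^2)$, where*
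$$
\sigma^2=\frac{144}k\Big(\frac12-\chi_*\Big)+9\chi_*>0.
$$

*Proof.* Initially, $z_1-\frac13$ and $\chi_1-\chi_*$ are $O_{\mathbb P}(N^{-1/2})$. For the other claims, take any sequence of regular arrays, and rotate so that $e_t=1$.

For $v\ge1$, the first two Fourier coefficients of $\nu_t^v$ are within $O_{\mathbb P}(N^{-1/4})$ of those of $q_{1/3}$. The functions $\operatorname{Im}A$ and $(\operatorname{Im}A)^2$ have degree at most two in each coordinate. Their integrals under $\bigotimes_{v\ge1}\nu_t^v$ are therefore $0$ and $\chi_*$, up to $O_{\mathbb P}(N^{-1/4})$. Since $e_{t+1}=1+O_{\mathbb P}(N^{-1/2})$, it follows that $\chi_{t+1}=\chi_*+O_{\mathbb P}(N^{-1/4})$. Together with (B.7), this proves the regularity claim.

The first term of (B.8) is a normalized sum of independent bounded centered variables, with variance tending to $144(\frac12-\chi_*)/k$. Given $\mathcal G_t$, the second term is such a sum too, with variance tending in probability to $9\chi_*$. Apply the central limit theorem conditionally to the second term, and then to the first. ∎

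### B.3 Forecasts

Fix $\kappa\in(0,1]$ and take $N$ large. Let $n$ be the largest integer with $4^n\le\kappa\sqrt N$, and set
$$
\kappa_N=\frac{4^n}{\sqrt N}\in(\kappa/4,\kappa],\qquad I=\{t:t_0\le t+n\le T\},\qquad u_t=e_t^{4^n}.
$$
Every $t\in I$ is positive, since $n<t_0$. The $\mathcal F_{t-1}$-measurable variable $u_t$ forecasts $e_{t+n}$, and $\tau_\omega$ multiplies it by $\omega^{4^{t+n}}$. By the definition of $\eta_t$,
$$
u_{t+1}=u_t^4e^{i\kappa_N\eta_t},\qquad e_{t+n}=u_te^{i\Theta_t},\qquad\Theta_t=\kappa_N\sum_{j=0}^{n-1}4^{-j-1}\eta_{t+j}.\tag{B.9}
$$

## C Lower bounds for arbitrary guides

Define $b_t(u)=1+\frac16\operatorname{Re}(\bar y_{t+n}u)$ and $\beta_t=e^{-\Upsilon_*}b_t^2$. The integral of $\beta_t(u)$ against $\lambda$, in either $u$ or $y_{t+n}$, equals one.

### C.1 A Gaussian comparison chain

Let $U_{t+1}=U_t^4\exp(i\sigma\kappa_N\zeta_t)$, where the $\zeta_t$ are independent standard normal variables. For $t\le t'$ in $I$, put
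$$
\Psi_{t,t'}(u)=\mathbb E\Big[\prod_{s=t}^{t'}\beta_s(U_s)\,\Big|\,U_t=u\Big].
$$

**Lemma C.1 (Sensitivity of the continuation value).** *For all $u,u'\in\mathbb T$,*
$$
\Psi_{t,t'}(u)\le\Psi_{t,t'}(u')\big(1+C\min\{4^{t'-t},\kappa^{-1}\}\,|u-u'|\big).\tag{C.1}
$$
*Moreover, $c\kappa\le\Psi_{t,t'}\le C/\kappa$.*

*Proof.* Let $\Pi(\alpha)$ be a product of factors $\{1+\frac16\cos(4^j\alpha+\varphi_j)\}^2$ over distinct indices $j\in\{0,\dots,L\}$, with arbitrary phases $\varphi_j$. A shift of $\alpha$ by $x$ multiplies factor $j$ by at most $\min\{2,e^{4^j|x|}\}$.

The factors with $4^j|x|\le1$ contribute at most $\exp(\frac43\min\{1,4^L|x|\})$. Other factors exist only if $4^L|x|>1$, and then they number at most $1+\log_4(4^L|x|)$. Hence
$$
\Pi(\alpha+x)\le\Pi(\alpha)(1+C4^L|x|).\tag{C.2}
$$
Conditioning on all the $\zeta_s$ proves (C.1) with the coefficient $4^{t'-t}$.

For the coefficient $\kappa^{-1}$, condition on all $\zeta_s$ except $\zeta=\zeta_t$. Up to a constant factor, $\Psi_{t,t'}(e^{i\alpha})$ is then a mixture of functions
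$$
\phi(\alpha)=\beta_t(e^{i\alpha})\,\mathbb E\,\Pi(\alpha+\varsigma\zeta),\qquad\varsigma=\sigma\kappa_N/4,
$$
where $\Pi$ is a product of the above form over $1\le j\le t'-t$.

Let $L$ be the largest integer with $4^L\le1/\kappa$. Split $\Pi=\Pi_{\rm lo}\Pi_{\rm hi}$ according to whether $j\le L$ or $j>L$. By (C.2), $\Pi_{\rm lo}(\alpha+\varsigma\zeta)$ is within a factor $1+C|\zeta|$ of $\Pi_{\rm lo}(\alpha)$. As a function of $\zeta$, $\Pi_{\rm hi}(\alpha+\varsigma\zeta)$ has period $2\pi4^{-L}/\varsigma\in[c,C]$. Let $H$ be its mean over a period. Splitting the Gaussian integrals into periods gives
$$
cH\,\Pi_{\rm lo}(\alpha)\le\mathbb E\,\Pi(\alpha+\varsigma\zeta)\le\mathbb E[(1+|\zeta|)\Pi(\alpha+\varsigma\zeta)]\le CH\,\Pi_{\rm lo}(\alpha).\tag{C.3}
$$
The derivative of $\mathbb E\,\Pi(\alpha+\varsigma\zeta)$ is $\varsigma^{-1}\mathbb E[\zeta\,\Pi(\alpha+\varsigma\zeta)]$, so $|\phi'|\le C\phi/\kappa$.

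It follows that $\phi(\alpha+x)\le\phi(\alpha)(1+C|x|/\kappa)$. For $|x|\le\kappa$ this comes from the derivative bound, and for $|x|>\kappa$ from (C.2) and (C.3). Mixtures preserve the inequality, which completes (C.1).

Finally, (B.1) gives $\int\Psi_{t,t'}\,d\lambda=1$. With (C.1), this yields the uniform bounds. ∎

### C.2 Proof of Theorem 1(a) and (b)

We test the estimator against
$$
G=\mathbf 1_{\mathcal E''}\prod_{t\in I}b_t(u_t).
$$
Exact correction and the Cauchy–Schwarz inequality give
$$
\mathbb E_Q[\widehat Z^2]\;\mathbb E_Q[G^2]\ge\big(\mathbb E_B[WG]\big)^2.\tag{C.4}
$$
In Steps 1–3, $\kappa$ is fixed. The $o(1)$ terms may depend on $\kappa$, but are uniform in $y$ and $Q$.

**Step 1. The baseline correlation.** The product $a_{t+n}b_t(u_t)$ is a level-$(t+n)$ factor, with rotation average $1+\frac1{24}\operatorname{Re}(w_{t+n}^0\bar u_t)$. By (B.9), the logarithm of this average is at least $\Upsilon_*-C(\Theta_t^2+r_{t+n})$.

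By (B.3) and (B.5), $\mathbb E''\Theta_t^2\le C\kappa^2$ and $\mathbb E''r_{t+n}=o(1)$. Apply (B.2), Lemma B.1, (B.4) with $\pi=o(1)$, and Jensen's inequality, in that order. Since $|I|/T\to1$ and $\log N=o(T)$,
$$
\frac1T\log\mathbb E_B[WG]\ge\Upsilon_*-C\kappa^2-o(1).
$$
With (2) and (C.4), this gives
$$
\Upsilon\ge2\Upsilon_*-C\kappa^2-\frac1T\log\mathbb E_QG^2-o(1).\tag{C.5}
$$

**Step 2. One twisted transition.** Suppose $Q$ uses $m$ children and $X_{t-1}$ is regular. Let primes denote quantities computed from the ordinary array before overwriting, and let $K$ be the number of overwritten entries. Then $|z_{t+1}-z'_{t+1}|\le K/N$. If $X_t$ is regular, it follows that
$$
|u_{t+1}-u'_{t+1}|\le4^n\,\frac{2|z_{t+1}-z'_{t+1}|}{|z_{t+1}|}\le\frac{C\kappa K}{\sqrt N}.
$$
Given $\mathcal G_t$ and the ordinary array, the mean of $K$ is at most $dm$.

The ordinary array is produced by a BPF transition, so Lemma B.3 applies to $u'_{t+1}=u_t^4e^{i\kappa_N\eta'_t}$. By Lemma C.1, the functions $\Psi$ are bounded above and below and are Lipschitz, with constants depending only on $\kappa$. Thus, for $t<t'$,
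$$
\beta_t(u_t)\,\mathbb E_Q[\Psi_{t+1,t'}(u'_{t+1})\mid\mathcal F_{t-1}]=(1+o(1))\,\Psi_{t,t'}(u_t).
$$
Let $L\in\{0,1,\dots,\infty\}$. By (C.1), whenever $0\le t'-t-1\le L$,
$$
\beta_t(u_t)\,\mathbb E_Q\big[\mathbf 1\{X_t\text{ regular}\}\,\Psi_{t+1,t'}(u_{t+1})\mid\mathcal F_{t-1}\big]\le\gamma_L\,\Psi_{t,t'}(u_t),\tag{C.6}
$$
where $\gamma_L=(1+o(1))\big(1+C\min\{4^L\kappa,1\}\,\mu_N\big)$.

**Step 3. Three bounds on the test function.** Write $I=\{t_1,\dots,t_2\}$ and $t^+=\min\{t+L,t_2\}$. Define
$$
M_t=\mathbf 1\{X_0,\dots,X_{t-1}\text{ regular}\}\;\Psi_{t,t^+}(u_t)\prod_{s=t_1}^{t-1}\beta_s(u_s).
$$
Then $M_{t_1}\le C/\kappa$ and $G^2\le e^{T\Upsilon_*}M_{t_2}$.

First take $L=\infty$. By (C.6), $\mathbb E_QM_{t+1}\le\gamma_\infty\mathbb E_QM_t$. Hence, for every $y$,
$$
\frac1T\log\mathbb E_QG^2\le\Upsilon_*+C\mu_N+o(1).\tag{C.7}
$$

Next suppose that $Q$ has finite look-ahead $\ell\ge n$, and take $L=\ell-n$. By (C.6), $\mathbb E_QM_{t+1}\le\gamma_L\mathbb E_Q\widetilde M_t$, where $\widetilde M_t$ is $M_t$ with $t^+$ replaced by $(t+1)^+$.

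If these two indices differ, $\widetilde M_t$ contains one additional factor, $\beta_{t+1+L}$. Its observation $y_{t+1+\ell}$ appears in no other factor, and it does not affect the law of the arrays through $X_{t-1}$. Integrating over that observation turns $\mathbb E_Q\widetilde M_t$ into $\mathbb E_QM_t$. Since $\min\{4^L\kappa,1\}\le4\epsilon_N$, iteration gives
$$
\frac1T\log\int\mathbb E_QG^2\,d\lambda^{\otimes T}\le\Upsilon_*+C\epsilon_N\mu_N+o(1).\tag{C.8}
$$

Finally suppose that $\ell\le n$, with $m$ unrestricted. The joint law of $u_{t_1},\dots,u_t$ does not depend on $y_{t+n}$. Drop the indicator from $G$ and integrate out the observations in reverse order. This gives
$$
\int\mathbb E_QG^2\,d\lambda^{\otimes T}\le e^{T\Upsilon_*}.\tag{C.9}
$$

**Step 4. Conclusion of part (b).** Combining (C.5) and (C.7), and then letting $\kappa\downarrow0$, proves (3).

For (4), recall that the data density is at most $\sqrt d$. By Markov's inequality, $\mathbb E_QG^2\le N\int\mathbb E_QG^2\,d\lambda^{\otimes T}$ with probability at least $1-\sqrt d/N$. The factor $N$ is negligible because $\log N=o(T)$.

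It suffices to treat subsequences along which $\epsilon_N\to\epsilon\in[0,1]$ and $\mu_N\to\mu\in[0,\infty]$. If $\epsilon=1$, then (4) follows from (3) and $\Upsilon\ge0$. Suppose $\epsilon<1$.

- For $\kappa>\epsilon$, we eventually have $\ell\le n$. By (C.5) and (C.9), letting $\kappa\downarrow\epsilon$ gives $\Upsilon\ge\Upsilon_*-C\epsilon^2-o_{\mathbb P}(1)$. This proves (4) when $\mu\ge\epsilon$.
- If $\mu<\epsilon$, take $\kappa<\epsilon$, so that eventually $n\le\ell$. By (C.5) and (C.8), letting $\kappa\downarrow0$ gives $\Upsilon\ge\Upsilon_*-C\epsilon\mu-o_{\mathbb P}(1)$.

**Step 5. The untwisted filter.** The lower bound in part (a) is (3) with $m=0$. For the upper bound, note that $\langle a_t^2\rangle=1+|w_t^0|^2/8$. Since $|F|\le1/3$, (B.3) gives $|w_t^0|\le\frac13+C(S_{t-1}+S_t)/\sqrt N$ for $t\ge2$. By Lemma B.1, (B.2) and (B.3),
$$
\mathbb E_BW^2\le Nd\,e^{T\Upsilon_*}\,\mathbb E_B\exp\Big(\frac C{\sqrt N}\sum_tS_t\Big)\le Nd\,\exp\big\{T(\Upsilon_*+C/\sqrt N)\big\}.
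$$
Dividing by $(\mathbb E_BW)^2$ and using (2) completes part (a). ∎

## D Attaining the trade-off, and collapse of the estimator

The remaining bounds come from one estimate, applied first to resampling noise and then to propagation noise.

### D.1 An exponential estimate

Fix $\xi=\xi^{\mathrm P}$ or $\xi=\xi^{\mathrm R}$, and define
$$
s_t=\operatorname{Im}(y_{t+n}\bar u_t),\qquad\Sigma=\sum_{t\in I}s_t\xi_t.
$$

**Lemma D.1 (Noise aligned with future observations).** *There are constants $\kappa_0,c_0\in(0,1]$ with the following property. For $0<\kappa\le\kappa_0$ and $0<\theta\le c_0\kappa$, there is $C_{\kappa,\theta}$ such that, for $N\ge C_{\kappa,\theta}T$, all $y$, and $p\in\{1,2\}$,*
$$
\mathbb E_B[W^pe^{-\theta\Sigma}]\le N^2\exp\big\{T\big((p-1)\Upsilon_*-c_0\kappa\theta\big)\big\}.\tag{D.1}
$$
*For $p=1$, the bound also holds if $W$ is computed at any later horizon, with $\Sigma$ and the right side unchanged.*

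*Proof.* **Step 1. Rotation averaging.** Since $|s_t|\le1$, convexity gives
$$
e^{-\theta s_t\xi_t}\le\cosh(\theta\xi_t)-s_t\sinh(\theta\xi_t).
$$
The right side multiplied by $a_{t+n}^p$ is a level-$(t+n)$ factor. To compute its rotation average, use $\int\operatorname{Re}(\omega\alpha)\operatorname{Im}(\bar\omega\alpha')\,\lambda(d\omega)=\frac12\operatorname{Im}(\alpha\alpha')$. The average is
$$
B_t=\Big(1+\frac{p-1}8|w_{t+n}^0|^2\Big)\cosh(\theta\xi_t)-\frac p4\operatorname{Im}(w_{t+n}^0\bar u_t)\sinh(\theta\xi_t).
$$
By Lemma B.1 and (B.2),
$$
\mathbb E_B[W^pe^{-\theta\Sigma}]\le Nd\;\mathbb E_B\prod_{t\in I}B_t.\tag{D.2}
$$
When $p=1$, later increments have rotation average one or are covered by (B.2). So (D.2) also holds at later horizons.

We have $0\le B_t\le3e^{S_t}$. By the Cauchy–Schwarz inequality, (B.3) and Lemma B.2, the event $\mathcal E'^{\,c}$ contributes at most $e^{CT-cN}$ to $\mathbb E_B\prod B_t$. This is at most $e^{-T}$ when $N/T$ is large. By (B.4), it remains to bound $\mathbb E'\prod B_t$.

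**Step 2. Reduction to finite memory.** Put $\alpha_p=\frac p{12}e^{-(p-1)\Upsilon_*}\in[\frac1{12},\frac16]$. Using (B.9), $\cosh x\le e^{x^2/2}$ and $|\tanh x-x|\le x^2$, we obtain
$$
B_t\le\exp\big\{(p-1)\Upsilon_*-\alpha_p\theta\,\xi_t\sin\Theta_t+\theta^2\xi_t^2+Cr_{t+n}\big\}.
$$
For an integer $1\le L\le n$, let $\Theta_t^L$ consist of the terms $j<L$ in (B.9), and set $Y_t=\xi_t\sin\Theta_t^L$. On $\mathcal E'$,
$$
\sum_{t\in I}|\xi_t|\,|\Theta_t-\Theta_t^L|\le C\kappa\sum_{t\in I}\sum_{j=L}^{n-1}4^{-j}S_tS_{t+j}\le C\kappa4^{-L}\sum_{t\le T}S_t^2.
$$
Together with (B.5), this yields
$$
\prod_{t\in I}B_t\le C\exp\Big\{(p-1)\Upsilon_*T-\alpha_p\theta\sum_{t\in I}Y_t+\vartheta\sum_{t\le T}(1+S_t^2)\Big\},\tag{D.3}
$$
where $\vartheta=C(\theta^2+\theta\kappa4^{-L}+N^{-1/2})$.

**Step 3. Positive drift.** By (B.3), (B.5), (B.6) and $|\sin x-x|\le x^2$,
$$
\mathbb E'[Y_t\mid\mathcal F_{t-1}]\ge c\kappa-C\kappa/\sqrt N-C\kappa^2.
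$$
The constants do not depend on $L$. Choose $\kappa_0$ so that the right side is at least $c_1\kappa$ for $\kappa\le\kappa_0$ and large $N$, where $c_1\in(0,1]$. Since $|Y_t|\le S_t$, for $0\le x\le1$ we have
$$
\mathbb E'[e^{-xY_t}\mid\mathcal F_{t-1}]\le\exp(-c_1\kappa x+Cx^2).
$$
The variable $Y_t$ is $\mathcal F_{t+L-1}$-measurable, so this bound can be iterated within each residue class modulo $L$. Hölder's inequality over the $L$ classes gives, for $0\le x\le1/L$,
$$
\mathbb E'\exp\Big(-x\sum_{t\in I}Y_t\Big)\le\exp\big\{|I|(-c_1\kappa x+CLx^2)\big\}.
$$

**Step 4. Choice of constants.** For small $\vartheta$, (B.3) and Jensen's inequality give $\mathbb E'\exp\{2\vartheta\sum_t(1+S_t^2)\}\le e^{C\vartheta T}$. Apply the Cauchy–Schwarz inequality to (D.3), with $x=2\alpha_p\theta$. Then
$$
\mathbb E'\prod_{t\in I}B_t\le C\exp\Big\{(p-1)\Upsilon_*T-\frac{c_1}{12}\kappa\theta|I|+CT\big(L\theta^2+\theta\kappa4^{-L}+N^{-1/2}\big)\Big\}.
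$$
Choose $L$ large, and then $c_0\le\min\{c_1/24,1/L\}$ small, both depending only on the model. Then choose $N$ large in terms of $\kappa$ and $\theta$. These choices make the last term in the exponent at most $c_1\kappa\theta T/24$.

Since $|I|\ge T-t_0$, replacing $|I|$ by $T$ costs a factor at most $2^{t_0}\le2\sqrt{Nd}$. The total prefactor, including that in (D.2), is at most $CN^{3/2}\le N^2$. ∎

### D.2 Proof of Theorem 1(c)

Consider the infimum of $\sup_y\Upsilon$ over twists of the stated kind. It suffices to bound it along subsequences with $\epsilon_N\to\epsilon$ and $\mu_N\to\mu$. If $\epsilon=0$ or $\mu=0$, use BPF and part (a). Otherwise put
$$
\kappa=\kappa_0\epsilon/2,\qquad\theta=\min\{\mu,c_0\kappa\}/8.
$$
At times $t\in I$ and at site $1$, use the guide
$$
\psi_t=1+\tfrac14s_th_t\in[\tfrac12,\tfrac32],
$$
which satisfies $\nu_t^1(\psi_t)=1$. Independently overwrite each child at that site, with probability $4\theta/\sqrt N$, by a draw from $\psi_t\nu_t^1$. Leave all other draws unchanged.

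For large $N$, the expected number of overwritten children is $4\theta\sqrt N\le m$, and the look-ahead is $n\le\ell$. The exact correction is
$$
D=\prod_{t\in I}\prod_{j=1}^N\Big(1+\frac{\theta s_t}{\sqrt N}h_t(X_t^{j,1})\Big)^{-1}\le\exp(-\theta\Sigma+4\theta^2T),
$$
with $\xi=\xi^{\mathrm R}$. Here we used $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$.

Since $4\theta^2\le c_0\kappa\theta/2$, Lemma D.1 gives
$$
\mathbb E_Q\widehat Z^2=\mathbb E_B[DW^2]\le N^2\exp\{T(\Upsilon_*-c_0\kappa\theta/2)\}.
$$
Finally, $\kappa\theta\ge c\,\epsilon\min\{\epsilon,\mu\}$, and (2) completes the proof. ∎

### D.3 Proof of Theorem 2

Take $\xi=\xi^{\mathrm P}$, $\kappa=\kappa_0$ and $\theta=c_0\kappa_0$. Put $C_1=\max\{C_{\kappa,\theta},d\}$. For $2\le N<2C_1$, a sufficiently small $c$ makes $\Delta\le0$, and (5) follows from $\mathbb E_Q\mathcal R=1$.

For $N\ge2C_1$, set
$$
T'=\min\{T,\lfloor N/C_1\rfloor\}\ge\frac{\min\{T,N\}}{2C_1}.
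$$
Form $\Sigma$ at horizon $T'$ in each copy, and let $\Sigma_J$ be the sum over copies. The copies are independent under $\mathbb P_B$, so Lemma D.1 gives
$$
\mathbb E_B[We^{-\theta\Sigma_J}]\le\big(N^2e^{-\theta^2T'}\big)^J.
$$

Under $Q$, propagation is unchanged. Given $\mathcal F_{t-1}$, each $s_t$ is fixed and the variables $\xi_t^{\mathrm P}$ are independent across copies. Each is a sum of $N$ independent centered terms with range at most $2/\sqrt N$. Hoeffding's lemma therefore gives $\mathbb E_Qe^{\theta\Sigma_J}\le e^{J\theta^2T'/2}$.

By the Cauchy–Schwarz inequality and exact correction,
$$
\big(\mathbb E_Q\sqrt{DW}\big)^2\le\mathbb E_Q[DWe^{-\theta\Sigma_J}]\;\mathbb E_Q[e^{\theta\Sigma_J}]\le\big(N^2e^{-\theta^2T'/2}\big)^J.
$$
By (2), $\mathbb E_BW\ge N^{-J}$, which proves (5).

The second-moment bound follows from Hölder's inequality in the form
$$
1=\mathbb E_Q\mathcal R\le(\mathbb E_Q\sqrt{\mathcal R})^{2/3}(\mathbb E_Q\mathcal R^2)^{1/3}.
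$$
The other two consequences follow from Jensen's and Markov's inequalities.

For the converse, take one copy. By (B.3) and $F(1/3)=1/3$,
$$
|z_{t+1}-\tfrac13|\le C|z_t-\tfrac13|+CS_t/\sqrt N.
$$
Hence $\|w_t^0-\frac13\|_2\le C^t/\sqrt N$. Comparing $W$ with the deterministic product $\prod_t(1+\frac16\operatorname{Re}y_t)$ gives $\operatorname{Var}_BW\le C^T/N$. Since $W\ge2^{-T}$, the relative variance obeys a bound of the same form. Independence gives the result for $J$ copies. ∎

## E Log-normalizer variance

*Proof of Proposition 3.* **Step 1. The baseline.** Let $\gamma=6-\sqrt{35}<1/10$. For $x\in\mathbb T$, we have $1+\frac16\operatorname{Re}x=|1+\gamma x|^2/(1+\gamma^2)$. Therefore
$$
\log\big(1+\tfrac16\operatorname{Re}x\big)=c_*+2\sum_{j\ge1}\frac{(-1)^{j-1}\gamma^j}j\operatorname{Re}(x^j),\qquad c_*=-\log(1+\gamma^2).
$$
Put
$$
H_j=\sum_{t=t_0}^T\operatorname{Re}\{(\bar y_te_t)^j\},\qquad H=2\sum_{j\ge1}\frac{(-1)^{j-1}\gamma^j}jH_j.
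$$
Lemma B.1 gives
$$
\mathbb E_BH_j=0,\qquad\mathbb E_BH_j^2=\tfrac12(T-t_0+1),\qquad\mathbb E_BH_j^4\le2T^2.
$$
The last bound holds because $4^s+4^t$ determines the unordered pair $\{s,t\}$. The triangle inequality now yields
$$
\|H\|_2\ge2\Big(\gamma-\frac{\gamma^2}{1-\gamma}\Big)\|H_1\|_2\ge c\sqrt T,\qquad\|H\|_4\le C\sqrt T.
$$
By Lemma B.2,
$$
\|\log W-c_*T-H\|_4\le Ct_0+\Big\|\sum_tr_t\Big\|_4\le C\Big(\log N+\frac T{\sqrt N}\Big)=o(\sqrt T).
$$
Thus $Y=(\log W-c_*T)/\sqrt T$ has variance in $[c,C]$ and bounded fourth moment under $\mathbb P_B$.

**Step 2. The twisted filter.** For guides with range at most $\rho$, Proposition 3 of Ning (2026) states that
$$
\mathbb E_QD^2\le\exp\{Td(\sqrt\rho-1)^2/N\}.
$$
Since $\mathbb E_QD=1$ and $T=o(N)$, we have $D\to1$ in $L^2(Q)$.

Let $\varphi_K$ be truncation to $[-K,K]$. It is bounded and $1$-Lipschitz, so it cannot increase variance. Hence, for fixed $K\ge1$,
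$$
\frac{\operatorname{Var}_Q(\log\widehat Z)}T\ge\operatorname{Var}_Q\,\varphi_K\Big(Y+\frac{\log D}{\sqrt T}\Big)=\operatorname{Var}_B\,\varphi_K(Y)+o(1)\ge\operatorname{Var}_BY-\frac CK-o(1).
$$
The equality uses exact correction and $D\to1$. The last inequality uses the fourth-moment bound. Letting $K\to\infty$ proves the claim. ∎
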